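# FROM SLATER TO FARKAS–MINKOWSKI: CONVEX SYSTEMS OF FINITE WIDTH AND UNBOUNDED FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

López and Vercher proved that a continuous, compactly indexed convex system in $\mathbb{R}^n$, with a Slater point and a bounded feasible set, has a Farkas–Minkowski linearization by subgradients. We replace finite dimension by a weaker hypothesis, finite width, which limits the number of pieces of the sets of active or violated indices. For real-valued convex constraints, upper semicontinuous in a compact index, Slater's qualification and finite width give finitely supported Lagrange multipliers in any real vector space. They give the Farkas–Minkowski qualification in a locally convex space when the constraints are continuous and the feasible set is weakly compact. If the indices are real numbers and those sets have at most $k$ components, then $k$ constraints suffice, and this is best possible. In $\mathbb{R}^n$ we also find the exact substitute for boundedness: Slater's qualification implies the Farkas–Minkowski one for all systems with a given feasible set if, and only if, that set has no extreme asymptote.

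*Key words:* Semi-Infinite Programming, Slater's Qualification, Farkas–Minkowski Systems, Lagrangian Saddlepoints, Minimax Theorems, Asymptotes.

## 1. Introduction

Let $C$ be a convex subset of a real vector space $X$. We consider the convex programme

$$\text{Inf } \psi(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T,\quad x\in C, \tag{P}$$

with feasible set $S$ and value $v$. One would like to find finitely many indices $t_i$ and scalars $\lambda_i\ge0$ such that

$$v=\inf\Big\{\psi(x)+\sum_{i=1}^N\lambda_if_{t_i}(x)\ \Big|\ x\in C\Big\}. \tag{1}$$

López and Vercher [16] study this question for $C=\mathbb{R}^n$ by linearizing the constraints through their subgradients. Their Farkas–Minkowski (F–M) qualification requires every linear consequence of the linearized system to follow from finitely many of its inequalities. Their main result, Theorem 4.5, derives it from Slater's condition when $T\subset\mathbb{R}^m$ is compact, $f_t(x)$ is continuous in $(t,x)$, and $S$ is bounded.

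In finite dimension, the reduction to finitely many constraints also follows from Helly's theorem, as in Levin [13] and Borwein [1].

Later work uses the name F–M for a weaker property, the closedness of the cone generated by the epigraphs of the conjugates $f_t^*$; see Dinh, Goberna, López and Son [4] and Li, Ng and Pong [14]. Li, Zhao and Hu [15] obtain it, in the finite-dimensional case, from Slater and quasi-Slater conditions. No boundedness is needed for this property, but it does not imply the qualification of [16] when $S$ is unbounded.

In infinite dimension, compactness and Slater's condition do not give (1). The recent general optimality conditions of Caro and Hantoute [3] and of Caro, Correa and Hantoute [2] involve closed convex hulls, and the duals of Hantoute, Kruger and López [7] involve infinite sums. Finite multipliers are available in special situations. If $T$ is convex and $f_t(x)$ is quasi-concave in $t$, a single constraint suffices by Sion's theorem [18]; concavity in the index is also the usual hypothesis in robust duality [8]. In game theory, finitely supported optimal strategies are classical when a higher derivative of the payoff has constant sign [10].

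In this paper we improve the theorem of [16] in two ways. The constraints are real-valued and convex, $T$ is compact Hausdorff, and the dependence on $t$ is only upper semicontinuous.

First, we replace finite dimension by *finite width*, a condition on the shape of the sets $\{t\mid f_t(x)\ge0\}$. It holds for every system in $\mathbb{R}^n$, every finite system, and every system quasi-concave in $t$ on a convex index set. It also holds, in any dimension, if $T\subset\mathbb{R}^m$ and each of those sets is a union of at most $k$ convex pieces, which may move with $x$. A further case is that of constraints depending semialgebraically on $t$ and on finitely many arbitrary functionals of $x$. Under finite width and Slater's qualification we prove (1), whenever $v$ is finite, with an explicit $N$. For continuous constraints and weakly compact $S$ we deduce the F–M qualification. To our knowledge the underlying reduction theorem is new.

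Second, in $\mathbb{R}^n$, we show that boundedness cannot simply be deleted, and we determine exactly what replaces it.

Section 2 fixes the notation and collects the tools. Section 3 introduces width and proves (1). Section 4 contains the main result, Theorem 4.2, and the treatment of unbounded sets, Theorem 4.4. We do not consider extended-valued constraints, which are allowed in [2, 3, 4, 15].

## 2. Notation and preliminary results

Throughout the paper, $T$ is a nonempty compact Hausdorff space, each $f_t:C\to\mathbb{R}$ is convex, and $t\mapsto f_t(x)$ is upper semicontinuous for each $x\in C$. *Slater's qualification* means that some $x^0\in C$ satisfies $f_t(x^0)<0$ for all $t\in T$.

The indices which are active or violated at $x$ form the compact set

$$V(x):=\{t\in T\mid f_t(x)\ge0\}.$$

A set $R\subset T$ is a *transversal* of $D\subset C$ if it meets $V(x)$ for every $x\in D$. For any $R\subset T$, the set $\{x\in C\mid V(x)\cap R=\emptyset\}$ is convex. Single points are counted as intervals.

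We use two classical results.

**Lemma 2.1** (Knaster, Kuratowski and Mazurkiewicz [12]). *Let $A_0,\dots,A_k$ be closed subsets of a $k$-simplex with barycentric coordinates $d_0,\dots,d_k$. If every point $\sigma$ belongs to some $A_j$ with $d_j(\sigma)>0$, then the $A_j$ have a common point.*

**Lemma 2.2** (Fan, Glicksberg and Hoffman [6]). *If $g_0,\dots,g_N:C\to\mathbb{R}$ are convex and are not all negative at any point of $C$, then there are $\lambda_i\ge0$, not all zero, with $\sum_i\lambda_ig_i\ge0$ on $C$.*

We also need a form of Helly's theorem in the tradition of [13] and [1]. The sets in it need be neither open nor closed, so we include the proof.

**Lemma 2.3.** *Let $\Omega$ be a compact space, and let $U_\omega\subset\mathbb{R}^n$, $\omega\in\Omega$, be convex sets such that $\Omega_z:=\{\omega\mid z\in U_\omega\}$ is open for every $z$. If $\bigcap_\omega U_\omega=\emptyset$, then some $n+1$ of the sets have empty intersection.*

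**Proof.** Suppose that every $n+1$ of them meet. The open sets $(\Omega_z)^{n+1}$ then cover $\Omega^{n+1}$. By compactness there is a finite set $F\subset\mathbb{R}^n$ such that every $n+1$ of the $U_\omega$ share a point of $F$. The polytopes $\operatorname{conv}(F\cap U_\omega)\subset U_\omega$ are finite in number, and every $n+1$ of them meet. By Helly's theorem they have a common point, a contradiction. ∎

## 3. Finite width and Lagrangian saddlepoints

By *coordinates* on a closed set $T'\subset T$ we mean a family $(\pi_i)_{i<\kappa}$ of continuous real functions on $T'$, indexed by an ordinal $\kappa$, which separates the points of $T'$. The main example is $T'=T\subset\mathbb{R}^m$ with its $m$ usual coordinates. For $i\le\kappa$, an *$i$-cell* is a nonempty set of the form $\{t\in T'\mid\pi_j(t)=s_j\text{ for all }j<i\}$. Cells are compact, the only $0$-cell is $T'$, and the $\kappa$-cells are points.

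**Definition 3.1.** A set $W\subset T'$ has *type* $(k_i)_{i<\kappa}$ if, for every $i<\kappa$ and every $i$-cell $Z$, the set $\pi_i(W\cap Z)$ is a union of at most $k_i$ intervals.

**Definition 3.2.** The system has *width at most $K$ on* $D\subset C$ if there are a nonempty closed set $T'\subset T$, coordinates on $T'$, and positive integers $k_i$ such that:

(i) all but finitely many $k_i$ equal $1$, and $\prod_ik_i\le K$;

(ii) for every $x\in D\setminus S$, the set $V(x)\cap T'$ is nonempty and has type $(k_i)$.

The system has *finite width, with parameters $(n,K)$*, if there is a linear map $q:X\to\mathbb{R}^n$ such that it has width at most $K$ on each fibre $C\cap q^{-1}(z)$.

The choices in (i) and (ii) may depend on $z$. The value $n=0$ is allowed, and means width at most $K$ on all of $C$. If $T'=T$, the nonemptiness in (ii) is automatic.

**Proposition 3.3.** *The system has finite width in each of the following cases, with the parameters shown.*

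(a) *$\dim X=n$; parameters $(n,1)$.*

(b) *$T$ is finite; parameters $(0,|T|)$.*

(c) *$T$ is a compact convex subset of a Hausdorff locally convex space and $f_t(x)$ is quasi-concave in $t$; parameters $(0,1)$.*

(d) *$T\subset\mathbb{R}^m$ and, for each $x\in C\setminus S$, $V(x)$ is a union of at most $k$ convex sets; parameters $(0,k^m)$.*

(e) *$T\subset\mathbb{R}^m$ and $f_t(x)=\Phi(t,G(x))$, where $G:C\to\mathbb{R}^r$ is any map and $\Phi:T\times\mathbb{R}^r\to\mathbb{R}$ is semialgebraic; parameters $(0,K)$, with $K$ depending only on $\Phi$.*

(f) *$T=[0,1]$ and $f_t(x)=\|A_t(x)\|-c_t(x)$, where $A_t$ is an affine map into a Hilbert space, $c_t$ is an affine function, and both are polynomials in $t$ of degree at most $r$; parameters $(0,r+1)$.*

**Proof.** (a) Take $q$ bijective. A fibre contains at most one point $x$, and we let $T'$ consist of one index maximizing $f_t(x)$.

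In the remaining cases we take $T'=T$.

(b) Use one injective coordinate.

(c) Use all continuous linear functionals, well-ordered in any way. The cells and the sets $V(x)$ are convex, so $k_i=1$ will do.

(d) Use the usual coordinates. Sections and projections of a union of $k$ convex sets are unions of at most $k$ convex sets.

(e) With the usual coordinates, the sets $\pi_i(V(x)\cap Z)$ belong to a semialgebraic family of subsets of $\mathbb{R}$, parametrized by $G(x)$ and the values defining $Z$. In such a family the number of components is bounded [5, Chapter 3].

(f) The polynomial $h(t):=c_t(x)^2-\|A_t(x)\|^2$ has degree at most $2r$. Consider a gap of $V(x)$, that is, a maximal open interval between points of $V(x)$ on which $f_t(x)<0$. Then $h$ is positive in the gap and vanishes at both ends. An end shared by two gaps is a zero of even multiplicity. Hence there are at most $r$ gaps, and $V(x)$ has at most $r+1$ components. ∎

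The next lemma is the essential step. For $k=1$ it is a case of Sion's theorem. The device of applying a topological covering theorem to the simplex of $k$-tuples of points on a line comes from the work of Tardos [19] and Kaiser [9] on piercing unions of intervals.

**Lemma 3.4.** *Let $D$ be a nonempty convex set, let $J\subset\mathbb{R}$ be compact, and let $g_s:D\to\mathbb{R}$, $s\in J$, be convex functions, upper semicontinuous in $s$. Suppose that, for every $x\in D$, the set $W(x):=\{s\in J\mid g_s(x)\ge0\}$ is nonempty and is a union of at most $k$ intervals. Then some set of at most $k$ points of $J$ meets every $W(x)$, $x\in D$.*

**Proof.** We may assume $J\subset\,]0,1[$. Put $s_0:=0$, $s_{k+1}:=1$, and

$$\Delta:=\{\sigma=(s_1,\dots,s_k)\mid 0\le s_1\le\dots\le s_k\le1\}.$$

This is a $k$-simplex with barycentric coordinates $d_j=s_{j+1}-s_j$, $j=0,\dots,k$.

Suppose the conclusion is false. Then the open sets $O_x:=\{\sigma\in\Delta\mid s_1,\dots,s_k\notin W(x)\}$, $x\in D$, cover $\Delta$. Take a finite subcover $O_{x_1},\dots,O_{x_r}$ and a subordinate continuous partition of unity $\alpha_1,\dots,\alpha_r$. Define

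$$x(\sigma):=\sum_l\alpha_l(\sigma)x_l\in D.$$

If $s_i\in J$, then $g_{s_i}(x_l)<0$ whenever $\alpha_l(\sigma)>0$, so $g_{s_i}(x(\sigma))<0$ by convexity. Thus $W(x(\sigma))$ contains none of $s_0,\dots,s_{k+1}$.

We claim that $\Gamma:=\{(\sigma,s)\in\Delta\times J\mid s\in W(x(\sigma))\}$ is closed. Let $(\sigma^\nu,s^\nu)\in\Gamma$ converge to $(\sigma,s)$, and fix $\varepsilon\in\,]0,1[$. For large $\nu$ we have $\alpha_l(\sigma^\nu)\ge(1-\varepsilon)\alpha_l(\sigma)$ for every $l$. Therefore

$$x(\sigma^\nu)=(1-\varepsilon)x(\sigma)+\varepsilon w^\nu,\qquad w^\nu\in\operatorname{conv}\{x_1,\dots,x_r\}.$$

With $B:=\max_l\max_{s'\in J}g_{s'}(x_l)$, which is finite, convexity gives

$$0\le g_{s^\nu}(x(\sigma^\nu))\le(1-\varepsilon)g_{s^\nu}(x(\sigma))+\varepsilon B.$$

By upper semicontinuity, $0\le(1-\varepsilon)g_s(x(\sigma))+\varepsilon B$. Letting $\varepsilon\to0$ proves the claim.

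Since $\Gamma$ is compact, the sets

$$A_j:=\{\sigma\in\Delta\mid W(x(\sigma))\cap[s_j,s_{j+1}]\ne\emptyset\},\qquad j=0,\dots,k,$$

are closed. For each $\sigma$, the nonempty set $W(x(\sigma))$ meets some open interval $]s_j,s_{j+1}[$, and then $\sigma\in A_j$ and $d_j(\sigma)>0$. Lemma 2.1 provides a point $\sigma$ lying in all the $A_j$. For this point, $W(x(\sigma))$ meets each of the $k+1$ intervals $]s_j,s_{j+1}[$ and omits their endpoints. It is therefore not a union of $k$ or fewer intervals, a contradiction. ∎

**Lemma 3.5.** *If $D\subset C\setminus S$ is convex and the system has width at most $K$ on $D$, then $D$ has a transversal with at most $K$ points.*

**Proof.** Take $T'$, $(\pi_i)$ and $(k_i)$ as in Definition 3.2, and put $K_i:=\prod_{j<i}k_j$. We construct a decreasing family of transversals $R_i$ of $D$, $i\le\kappa$, such that $R_i$ is a union of at most $K_i$ $i$-cells. Then $R_\kappa$ is the required set. We start with $R_0:=T'$.

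To pass from $i$ to $i+1$, we treat the cells of $R_i$ one at a time, keeping a transversal at every step. Let $Z$ be the cell to be treated, and let $R$ be the rest of the current transversal. The set

$$D':=\{x\in D\mid V(x)\cap R=\emptyset\}$$

is convex. If it is empty, we delete $Z$. Otherwise $V(x)\cap Z\ne\emptyset$ for all $x\in D'$, and we put

$$J:=\pi_i(Z),\qquad g_s(x):=\max\{f_t(x)\mid t\in Z,\ \pi_i(t)=s\}.$$

Each $g_s$ is real-valued and convex. For every real $c$, the set $\{s\mid g_s(x)\ge c\}=\pi_i(\{t\in Z\mid f_t(x)\ge c\})$ is compact, so $g_s(x)$ is upper semicontinuous in $s$. For $c=0$ and $x\in D'$, this set is a nonempty union of at most $k_i$ intervals. By Lemma 3.4, at most $k_i$ of the $(i+1)$-cells contained in $Z$ form a transversal of $D'$. Together with $R$ they form a transversal of $D$, and we replace $Z$ by them. When all the cells have been treated we have $R_{i+1}$.

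If $i$ is a limit ordinal, put $R_i:=\bigcap_{j<i}R_j$. This is a union of $i$-cells, and it meets each $V(x)$, $x\in D$, by compactness. If it contained $K_i+1$ distinct $i$-cells, these would lie in distinct $j$-cells of $R_j$ for some $j<i$. That is impossible, since $K_j\le K_i$. ∎

**Theorem 3.6.** *Suppose the system has finite width with parameters $(n,K)$, and let $N:=(n+1)K$.*

(a) *Every convex set $D\subset C\setminus S$ has a transversal with at most $N$ points.*

(b) *If Slater's qualification holds, then for every convex $\psi:C\to\mathbb{R}$ with $v$ finite there are $t_1,\dots,t_N\in T$ and $\lambda_1,\dots,\lambda_N\ge0$ satisfying (1). Every optimal solution of (P) forms a Lagrangian saddlepoint with these multipliers.*

**Proof.** (a) For $\tau=(t_1,\dots,t_K)\in T^K$ put

$$U_\tau:=q\big(\{x\in D\mid f_{t_i}(x)<0,\ i=1,\dots,K\}\big)\subset\mathbb{R}^n.$$

These sets are convex. For $z\in\mathbb{R}^n$, the set $\{\tau\mid z\in U_\tau\}$ is the union of the open sets $(T\setminus V(x))^K$ over $x\in D\cap q^{-1}(z)$, so it is open.

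Lemma 3.5, applied to $D\cap q^{-1}(z)$, gives a $\tau$ with $z\notin U_\tau$. Hence $\bigcap_\tau U_\tau=\emptyset$, and by Lemma 2.3 there are $\tau^0,\dots,\tau^n$ with $U_{\tau^0}\cap\dots\cap U_{\tau^n}=\emptyset$. The entries of these tuples form a transversal of $D$. Indeed, if $V(x)$ missed them all for some $x\in D$, then $q(x)$ would lie in that intersection.

(b) The set $D:=\{x\in C\mid\psi(x)<v\}$ is convex and misses $S$. Let $\{t_1,\dots,t_N\}$ be a transversal of it. The functions $\psi-v,f_{t_1},\dots,f_{t_N}$ are nowhere all negative, so Lemma 2.2 gives

$$\lambda_0(\psi-v)+\sum_{i=1}^N\lambda_if_{t_i}\ge0\quad\text{on }C,$$

with nonnegative multipliers, not all zero. Evaluating at a Slater point shows that $\lambda_0>0$, so we may take $\lambda_0=1$. The infimum in (1) is thus at least $v$. It is at most $v$ because $\sum_i\lambda_if_{t_i}\le0$ on $S$.

If $\bar x$ is optimal, the displayed inequality at $\bar x$ gives $\lambda_if_{t_i}(\bar x)=0$ for all $i$. So $\bar x$ minimizes the Lagrangian, with value $v$. Since $\bar x$ is feasible, no other nonnegative multipliers give a larger value at $\bar x$. ∎

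**Remark.** The bound $N$ is attained when $n=0$, and also when $K=1$.

For $n=0$, take $T=\{1,\dots,k_1\}\times\dots\times\{1,\dots,k_m\}$, $C=\mathbb{R}^T$, $f_t(x)=x_t$ and $\psi(x)=-\sum_tx_t$. Every subset of $T$ has type $(k_1,\dots,k_m)$, and (1) requires all $k_1\cdots k_m$ multipliers to equal $1$. In particular, the bound $k$ for $m=1$ in Proposition 3.3(d) is optimal. We do not claim that $k^m$ is optimal there for $m\ge2$.

For $K=1$, let $a_0,\dots,a_n$ span $\mathbb{R}^n$ and have sum zero. On $\mathbb{R}^n\times\mathbb{R}$ take $f_i(z,r)=a_i'z-r$, $\psi(z,r)=r$ and $q(z,r)=z$. On each fibre one constraint dominates the others, yet (1) requires $\lambda_i=1/(n+1)$ for every $i$.

## 4. The Farkas–Minkowski qualification; unbounded feasible sets

In this section $X$ is a Hausdorff locally convex space, $C=X$, and each $f_t$ is continuous. We call $x\mapsto f_t(y)+u(x-y)$, where $u\in\partial f_t(y)$, a *tangent* of $f_t$ at $y$. The linearization of [16] is the system

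$$\{f_t(y)+u(x-y)\le0,\quad (t,y)\in T\times X,\ u\in\partial f_t(y)\}, \tag{2}$$

whose solution set is $S$.

**Definition 4.1** ([16]). The constraints satisfy the *F–M qualification* if every inequality $a(x)\le b$, $a\in X^*$, valid on $S$ is a consequence of finitely many inequalities of (2).

Let $M$ be the convex cone generated by the constant $-1$ and the continuous affine minorants of the functions $f_t$. We identify $a(\cdot)-b$ with $(a,b)\in X^*\times\mathbb{R}$. The weak\* closedness of $M$ is the F–M property in the sense of [4].

We can now state the main result.

**Theorem 4.2.** *Suppose that Slater's qualification holds and that the system has finite width with parameters $(n,K)$. Let $N:=(n+1)K$.*

(a) *$M$ is the cone of all continuous affine functions which are nonpositive on $S$. In particular, it is weak\* closed.*

(b) *If $a\in X^*$ attains its maximum over $S$ at $y$, then $a(\cdot)-a(y)$ is a nonnegative combination of at most $N$ tangents at $y$.*

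(c) *If $S$ is weakly compact, in particular if $S$ is bounded and $X$ is a reflexive Banach space, then the F–M qualification holds. Every valid inequality is then a consequence of at most $N$ inequalities of (2).*

**Proof.** (a) Every member of $M$ is nonpositive on $S$. Conversely, let $a(x)\le b$ on $S$. Theorem 3.6 with $\psi=-a$ gives

$$a(\cdot)-b\le\sum_{i=1}^N\lambda_if_{t_i}\quad\text{on }X.$$

The conjugate of a finite sum of continuous convex functions is the exact infimal convolution of their conjugates [20, Theorem 2.8.7]. Hence $a(\cdot)-b=\sum_i\lambda_i\ell_i-\mu$, where $\mu\ge0$ and $\ell_i$ is a continuous affine minorant of $f_{t_i}$.

(b) Again by Theorem 3.6, $y$ minimizes $-a+\sum_i\lambda_if_{t_i}$ over $X$, and $\lambda_if_{t_i}(y)=0$ for each $i$. The sum rule for subdifferentials gives $a=\sum_i\lambda_iu_i$ with $u_i\in\partial f_{t_i}(y)$. Therefore

$$a(x)-a(y)=\sum_{i=1}^N\lambda_i\big[f_{t_i}(y)+u_i(x-y)\big].$$

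(c) Every $a\in X^*$ attains its maximum over $S$, so (b) applies. ∎

By Proposition 3.3(a), Theorem 4.5 of [16] is the case $X=\mathbb{R}^n$ of part (c). Part (a) is known in that case, as recalled in Section 1. In cases (d), (e) and (f) of Proposition 3.3, the number $N$ does not depend on the dimension of $X$.

The uniform bound in the definition of width is essential. It is not enough for each $V(x)$ to have finitely many components, as we now show.

**Example.** Let $X=\ell_2$, $T=[0,1]\cup\{2\}$, and

$$f_t(x):=\sum_{j\ge0}2^{-j}t^jx_j-1\quad(0\le t\le1),\qquad f_2(x):=\|x\|^2-4.$$

The data are jointly continuous, $S$ is bounded, and $0$ is a Slater point. By analyticity in $t$, every $V(x)$ has finitely many components.

The affine function $\ell(x):=\int_0^1f_t(x)\,dt$ is nonpositive on $S$. Suppose that $\ell\in M$, or that $\ell\le0$ follows from finitely many inequalities of (2). In either case, using Farkas's lemma in the second,

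$$\ell\le\sum_i\lambda_if_{t_i}+\mu f_2$$

for finitely many $t_i\in[0,1]$ and some $\lambda_i,\mu\ge0$. Evaluating at $(1,0,0,\dots)$ gives $\mu=0$. The linear parts of the two sides must then agree, so $\sum_i\lambda_ih(t_i)=\int_0^1h$ for every polynomial $h$. This is false for $h(t)=\prod_i(t-t_i)^2$. Thus the conclusions of (a) and (c) both fail.

We turn to boundedness, and assume from now on that $X=\mathbb{R}^n$. The constraint $(1+x_1^2)^{1/2}-x_2\le0$ has a Slater point and implies $x_1\le x_2$. However, its tangent inequalities all have slope less than $1$ in absolute value, so no finite set of them implies $x_1\le x_2$. Hence the hypothesis on $S$ in Theorem 4.2(c) cannot be omitted. The obstruction is an asymptote, in the sense studied by Klee [11], but not every asymptote is an obstruction.

Let $S$ be a closed convex set with nonempty interior, and translate so that $0\in\operatorname{int}S$. The polar $P:=\{p\mid p'x\le1\text{ for all }x\in S\}$ is compact and convex. Put $\ell_p(x):=p'x-1$. The affine functions nonpositive on $S$ are exactly the functions $\beta\ell_p$ with $\beta\ge0$ and $p\in P$. Comparing values at $0$, and then linear parts, we obtain:

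(E) If $p$ is an extreme point of $P$ and $\ell_p$ is a finite sum of affine functions nonpositive on $S$, then each summand is a nonnegative multiple of $\ell_p$.

If $p\ne0$ is an extreme point of $P$, then $\sup_{x\in S}p'x=1$. Otherwise $p$ would lie strictly between $0$ and another point of $P$.

**Definition 4.3.** An *extreme asymptote* of $S$ is a hyperplane $\{\ell_p=0\}$ which does not meet $S$, where $p$ is a nonzero extreme point of $P$.

The extreme points of $P$ correspond to the extreme rays of the cone of affine functions nonpositive on $S$. So the definition does not depend on the choice of origin. Bounded sets have no extreme asymptotes.

**Theorem 4.4.** *Let $X=\mathbb{R}^n$.*

(a) *A system satisfying Slater's qualification satisfies the F–M qualification if, and only if, for every extreme asymptote $\{\ell_p=0\}$ of $S$, some positive multiple of $\ell_p$ is a tangent of some $f_t$.*

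(b) *Let $S$ be a closed convex set with nonempty interior. Slater's qualification implies the F–M qualification for all systems with feasible set $S$ if, and only if, $S$ has no extreme asymptote.*

**Proof.** (a) The function $\max_tf_t$ is finite and convex, hence continuous. So a Slater point is interior to $S$, and we take it as the origin.

Let $M_0$ be the convex cone generated by $-1$ and all the tangents. By Farkas's lemma, the F–M qualification means that $\ell_p\in M_0$ for all $p\in P$. Now $P$ is the convex hull of its extreme points [17, Corollary 18.5.1], and $\ell_0=-1$. It is therefore equivalent to require $\ell_p\in M_0$ for the nonzero extreme points $p$.

If $\{\ell_p=0\}$ meets $S$, then $\ell_p\in M_0$ by Theorem 4.2(b). Only the extreme asymptotes remain. For these, (E) shows that $\ell_p\in M_0$ exactly when one of the generators of $M_0$ is a positive multiple of $\ell_p$. That generator cannot be $-1$, because $p\ne0$.

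(b) Sufficiency follows from (a). For necessity, let $\gamma(x):=\max_{p\in P}p'x$ be the gauge of $S$, and consider the single constraint $g:=\gamma^2-1\le0$. It is convex, its feasible set is $S$, and $g(0)<0$.

Let $p\ne0$ be an extreme point of $P$, and suppose that $\lambda\ell_p$, with $\lambda>0$, is a tangent of $g$ at $y$. Taking suprema over $rS$ in the inequality $\lambda\ell_p\le g$, we get $\lambda(r-1)\le r^2-1$ for every $r>0$. This forces $\lambda=2$. Then

$$\gamma(y)^2-1=2(p'y-1)\le2(\gamma(y)-1),$$

whence $\gamma(y)=1=p'y$. Thus $\{\ell_p=0\}$ meets $S$ at $y$. Consequently no extreme asymptote gives a tangent of $g$. By (a), the F–M qualification fails for this constraint as soon as $S$ has an extreme asymptote. ∎

The usual way of passing from local to global qualifications is to assume that every linear function bounded above on $S$ attains its supremum there (see [14]). The condition of Theorem 4.4(b) is strictly weaker.

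**Example.** Let

$$S:=\{x\in\mathbb{R}^3\mid x_1\ge0,\ x_2\ge0,\ x_1+x_2\ge e^{-x_3}\}.$$

The function $-x_1-x_2$ has supremum $0$ on $S$ and does not attain it. By Theorem 4.2(a), the cone of affine functions nonpositive on $S$ is generated by $-1$, $-x_1$, $-x_2$ and the tangents

$$e^{-s}(1+s-x_3)-x_1-x_2,\qquad s\in\mathbb{R}.$$

Each nonconstant generator vanishes somewhere on $S$: the first two at $(0,1,0)$ and $(1,0,0)$, and the tangents at $(e^{-s},0,s)$. By (E), $S$ has no extreme asymptote. Hence every system with this feasible set which satisfies Slater's qualification also satisfies the F–M qualification.

## References

[1] J.M. Borwein, "Direct theorems in semi-infinite convex programming", *Mathematical Programming* 21 (1981) 301–318.

[2] S. Caro, R. Correa and A. Hantoute, "Normal cones to sublevel sets of convex and quasi-convex supremum functions", arXiv:2602.10342 (2026).

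[3] S. Caro and A. Hantoute, "Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions", arXiv:2602.12821 (2026).

[4] N. Dinh, M.A. Goberna, M.A. López and T.Q. Son, "New Farkas-type constraint qualifications in convex infinite programming", *ESAIM: Control, Optimisation and Calculus of Variations* 13 (2007) 580–597.

[5] L. van den Dries, *Tame topology and o-minimal structures* (Cambridge University Press, Cambridge, 1998).

[6] K. Fan, I. Glicksberg and A.J. Hoffman, "Systems of inequalities involving convex functions", *Proceedings of the American Mathematical Society* 8 (1957) 617–622.

[7] A. Hantoute, A.Y. Kruger and M.A. López, "Strong duality in infinite convex optimization", arXiv:2507.04217 (2025).

[8] V. Jeyakumar and G.Y. Li, "Strong duality in robust convex programming: complete characterizations", *SIAM Journal on Optimization* 20 (2010) 3384–3407.

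[9] T. Kaiser, "Transversals of d-intervals", *Discrete and Computational Geometry* 18 (1997) 195–203.

[10] S. Karlin, *Mathematical methods and theory in games, programming, and economics*, Vol. II (Addison-Wesley, Reading, MA, 1959).

[11] V. Klee, "Asymptotes and projections of convex sets", *Mathematica Scandinavica* 8 (1960) 356–362.

[12] B. Knaster, C. Kuratowski and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe", *Fundamenta Mathematicae* 14 (1929) 132–137.

[13] V.L. Levin, "Application of E. Helly's theorem to convex programming, problems of best approximation and related questions", *Mathematics of the USSR-Sbornik* 8 (1969) 235–247.

[14] C. Li, K.F. Ng and T.K. Pong, "Constraint qualifications for convex inequality systems with applications in constrained optimization", *SIAM Journal on Optimization* 19 (2008) 163–187.

[15] C. Li, X. Zhao and Y. Hu, "Quasi-Slater and Farkas–Minkowski qualifications for semi-infinite programming with applications", *SIAM Journal on Optimization* 23 (2013) 2208–2230.

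[16] M.A. López and E. Vercher, "Optimality conditions for nondifferentiable convex semi-infinite programming", *Mathematical Programming* 27 (1983) 307–319.

[17] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

[18] M. Sion, "On general minimax theorems", *Pacific Journal of Mathematics* 8 (1958) 171–176.

[19] G. Tardos, "Transversals of 2-intervals, a topological approach", *Combinatorica* 15 (1995) 123–134.

[20] C. Zălinescu, *Convex analysis in general vector spaces* (World Scientific, Singapore, 2002).
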